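\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem,natbib,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}^{f,W_0}_{B,n,d}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\spn}{\mathrm{span}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[1]{\langle#1\rangle}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
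\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bxi}{\boldsymbol{\xi}}

\title{The Sample Complexity of Vector-Valued Predictors\\ Around a Random Initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study predictors $\bx\mapsto f(W\bx)$, where $f$ is an arbitrary $L$-Lipschitz function and $W$ is within Frobenius distance $B$ of an initialization $W_0$. Magen and Shamir showed that the sample complexity is $\exp(\tilde\Theta(L^2B^2/\epsilon^2))$ when $W_0=0$, and that no size-independent bound holds for a worst-case $W_0$, even a very small one. We ask what happens when $W_0$ is drawn at random. For i.i.d.\ centered Gaussian entries and unit-norm inputs, we prove that the sample complexity is again $\exp(\tilde\Theta(L^2B^2/\epsilon^2))$. The upper bound depends neither on the size of the matrix nor on the variance of its entries. No other i.i.d.\ initialization has this property: for every other distribution of the entries, the sample complexity is unbounded already in input dimension two.
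\end{abstract}

\section{Introduction}

This paper concerns the function class
\begin{equation}\label{eq:class}
\F:=\left\{\bx\mapsto f(W\bx)~:~W\in\R^{n\times d},~\norm{W-W_0}_F\le B\right\},
\end{equation}
where $f:\R^n\to\R$ is a fixed $L$-Lipschitz function. One can think of $W$ as a multiclass linear predictor and of $f$ as its loss. Alternatively, $W$ is a trainable layer and $f$ is whatever frozen network comes after it. We are interested in \emph{size-independent} bounds on the sample complexity, which involve neither $n$ nor $d$. Throughout, $\epsilon$ is the target accuracy and $\kappa:=LB/\epsilon$.

When $n=1$, $O(\kappa^2)$ samples suffice, wherever the center $W_0$ of the ball lies. \citet{magen2023} discovered that for matrices the center is decisive. If $W_0=0$, the size-independent sample complexity is $\exp(\tilde\Theta(\kappa^2))$. But there are matrices $W_0$ of spectral norm $O(\epsilon)$ for which the class shatters arbitrarily many points.

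The reason for introducing $W_0$ is to model random initialization. Yet in this impossibility result, and in its later sharpening by \citet{schliserman2024}, $W_0$ is designed together with $f$ and the inputs. This suggests the following question:
\begin{quote}
\emph{If $W_0$ is drawn at random, independently of $f$ and of the data, does it behave like the zero matrix or like a worst-case matrix?}
\end{quote}
There are good reasons to expect the worst case. A random $W_0$ can keep arbitrarily many inputs far apart, which is the role of $W_0$ in the known constructions. In addition, $W$ is chosen after $W_0$ has been revealed. An update of norm $B$ can then write an arbitrarily long message into $W\bx$, in a form that a fixed Lipschitz function can read (see Subsection~\ref{subsec:nongauss}).

It turns out that the answer depends on the distribution of $W_0$. In the first part of the paper (Section~\ref{sec:gauss}), the entries are i.i.d.\ $N(0,\tau^2)$ and the inputs have unit norm:
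\begin{itemize}[leftmargin=*]
\item In Subsection~\ref{subsec:upper} we prove our main result, that $\exp(O(\kappa^2\log^2\kappa))$ samples suffice for every Lipschitz $f$. The bound is independent of $n$, $d$ \emph{and $\tau$}, so it involves no norm of $W_0$ at all. Gaussian initialization thus restores the scalar phenomenon that only the radius of the ball matters. It also restores uniform convergence for vector-valued linear prediction with finitely many labels.
\item In Subsection~\ref{subsec:lower} we show that $\exp(\Omega(\kappa^2))$ samples are necessary for every $\tau>0$.
\end{itemize}
In the second part (Section~\ref{sec:necessary}), we show that the assumptions cannot be dropped:
\begin{itemize}[leftmargin=*]
\item If the entries are i.i.d.\ from \emph{any} fixed distribution other than a centered Gaussian, such as a uniform one, there is no size-independent bound, even for $d=2$. This gives a complete classification of i.i.d.\ initializations.
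\item If the inputs range over the unit ball instead of the sphere, the scale of a Gaussian initialization does matter. It multiplies the sample complexity by $1+L\tau\sqrt n/\epsilon$, and this linear dependence is tight.
\end{itemize}
Section~\ref{sec:discussion} lists some open problems, and the appendix contains the full proofs.

\subsection{Comparison to Previous Work}

\textbf{General Lipschitz functions.} The closest work is \citet{magen2023}, whose lower bound for $W_0=0$ builds on \citet{daniely2024}. For any $W_0$, the vector contraction inequality of \citet{maurer2016} shows that $O(n\kappa^2)$ samples suffice. \citet{schliserman2024} proved that this is tight up to logarithms for a worst-case $W_0$, even when $f$ is convex. For a Gaussian $W_0$, the only upper bounds we know of are Maurer's, and the one obtained by enclosing \eqref{eq:class} in a ball of radius $B+\norm{W_0}_F$ around zero. The first is linear in $n$, and the second is exponential in $\tau^2nd$.

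\textbf{Structured functions.} Polynomial initialization-dependent bounds with little or no dependence on the width are known when $f$ has additional structure. Examples are functions that are Lipschitz in the $\ell_\infty$ norm \citep{lei2019}, and one-hidden-layer networks with element-wise activations \citep{daniely2024,magen2023,lei2026}. \citet{nagarajan2019} treat randomly initialized linear networks, using the randomness to bound spectral norms. Such an argument cannot work for a general $f$, since a small spectral norm is known to be insufficient.

\textbf{Entropy and transportation.} Our proof uses two standard tools. One is the evolution variational inequality for the Ornstein--Uhlenbeck flow \citep{ambrosio2008}. The other is the coupling given by F\"ollmer's drift \citep{follmer1985}, which \citet{lehec2013} and \citet{mikulincer2021} used to bound the Wasserstein distance to the Gaussian. Lemma~\ref{lem:follmer} is their coupling, restricted to a final time interval. Bounding the bias of an adaptive choice by a relative entropy is familiar from \citet{russo2016}, and Definition~\ref{def:indep} is a variant of the eluder sequences of \citet{russo2013}. Our lower bounds follow \citet{daniely2024} and \citet{magen2023} in defining $f$ on well-separated sets. The additional difficulty is that $f$ must be fixed before $W_0$ is drawn.

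\section{Preliminaries}

\textbf{Notations.} Deterministic vectors are written in bold, $\be_i$ is a standard basis vector, and $[m]=\{1,\dots,m\}$. We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\norm{\cdot}_F$ for the Frobenius norm, and $P_E$ for the orthogonal projection onto a subspace $E$. A random vector or matrix is \emph{standard Gaussian} if its entries are i.i.d.\ $N(0,1)$. For a random vector or matrix $V$, we let $\KL(V)$ be the relative entropy of its law with respect to the standard Gaussian law of the same shape. Logarithms are natural, and $c,c'$ are positive universal constants whose values may change between occurrences.

\textbf{Sample Complexity Measures.} We use the same two measures as \citet{magen2023}. The difference is that $f$ and the inputs are always fixed first, and $W_0$ is drawn afterwards.
\begin{itemize}[leftmargin=*]
\item Upper bounds are stated for the Rademacher complexity on $\bx_1,\dots,\bx_m$,
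\[
R_m(W_0):=\E_{\sigma}\sup_{\norm{W-W_0}_F\le B}\frac1m\sum_{i=1}^m\sigma_if(W\bx_i),
\]
where $\sigma$ is uniform on $\{\pm1\}^m$. For inputs in the unit ball, subtracting $f(W_0\bx_i)$ from each term shows that $R_m(W_0)\le LB$. If the inputs are split into groups, $R_m(W_0)$ is at most the average of the complexities of the groups, weighted by their sizes.
\item Lower bounds are stated through shattering. A class \emph{shatters} $\bx_1,\dots,\bx_m$ with margin $\epsilon$ if there is a threshold $s$ such that, for each $S\subseteq[m]$, some function in the class is at least $s+\epsilon$ on $\{\bx_i\}_{i\in S}$ and at most $s-\epsilon$ on the other points. This gives a lower bound of order $m$ on the sample complexity at accuracy of order $\epsilon$ \citep{anthony1999}.
\end{itemize}

\section{Gaussian Initialization}\label{sec:gauss}

\subsection{An Upper Bound Independent of Size and Variance}\label{subsec:upper}

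We begin with the main result.

\begin{theorem}\label{thm:upper}
Let $n,d\ge1$, $m\geq 3$, $B,L>0$ and $\tau\ge0$. Fix any $L$-Lipschitz $f:\R^n\to\R$ and any unit vectors $\bx_1,\dots,\bx_m\in\R^d$. If $W_0$ has i.i.d.\ $N(0,\tau^2)$ entries, then
\[
\E_{W_0}R_m(W_0)\le c\,LB\,\frac{\log\log m}{\sqrt{\log m}}~.
\]
In particular, for $\kappa=LB/\epsilon\ge2$, this is at most $\epsilon$ if $m\ge\exp(c'\kappa^2\log^2\kappa)$.
\end{theorem}

For $W_0=0$, \citet{magen2023} obtain $\exp(O(\kappa^2\log\kappa))$. So an arbitrarily large Gaussian initialization costs at most one more logarithm in the exponent. The independence of $\tau$ is relevant for standard scalings. For example, with $\tau^2=1/d$ the spectral norm of $W_0$ grows like $\sqrt{n/d}$, so a bound involving it would not be size-independent. The theorem is also not a consequence of Gaussian concentration of $f(W_0\bx)$, whose fluctuations can be of order $L\tau\gg LB$.

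The proof can be outlined as follows. Rescale so that $L=\tau=1$. For fixed signs, the maximizing $W$ is a random matrix within distance $B$ of a standard Gaussian one, and we only need to understand the function $\bx\mapsto\E f(W\bx)$. The relative entropy of $W$ can be infinite. However, it becomes finite once noise is added, and all noise levels share a single budget:

\begin{lemma}\label{lem:budget}
Suppose that $\E\norm{W-W_0}_F^2\le B^2$, where $W_0$ is standard Gaussian. Let $G$ be an independent standard Gaussian matrix, and set $W_t:=\sqrt{1-t}\,W+\sqrt t\,G$ for $t\in(0,1]$. Then $K(t):=\KL(W_t)$ is finite, and $\int_0^1K(t)\,dt\le B^2$.
\end{lemma}

We split the inputs into large clusters, take $k\approx\log m/\log\log m$, and use the budget twice. First, consider a noise level $t$ that is well below the squared diameter of some of the clusters. Most inputs in these clusters can be arranged in sequences of length $k$, in which each input probes a new direction of $W$ at resolution $\sqrt t$. By the chain rule, a typical input then sees only a $1/k$ fraction of $K(t)$. This allows us to add noise to $W\bx$, at a level adapted to its cluster, at an average cost of $O(B/\sqrt k)$. A martingale argument makes the cost independent of the number of scales involved, and this is what removes $\tau$. Second, once this noise is added, an entropy increment argument shows that on each cluster the function essentially depends on a projection onto the span of $k$ inputs. A covering argument in dimension $k$ then finishes the proof.

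\textbf{Application to Vector-Valued Linear Prediction.} For a worst-case $W_0$, there is no size-independent uniform convergence, and empirical risk minimization can fail, even for a convex loss with a single label \citep{magen2023,schliserman2024}. Gaussian initialization rules this out, with no convexity assumption.

\begin{corollary}\label{cor:erm}
Let $\mathcal Y$ be a finite set, and let $\ell(\cdot\,;y):\R^n\to\R$ be $L$-Lipschitz for each $y\in\mathcal Y$. Let $(\bx_i,y_i)_{i=1}^m$ be i.i.d.\ from a fixed distribution with $\norm{\bx}=1$, and let $W_0$ be an independent matrix with i.i.d.\ $N(0,\tau^2)$ entries. If $\kappa\ge2$ and $m\ge|\mathcal Y|\exp(c\kappa^2\log^2\kappa)$, then
\[
\E\sup_{\norm{W-W_0}_F\le B}\Big(\E_{(\bx,y)}\ell(W\bx;y)-\frac1m\sum_{i=1}^m\ell(W\bx_i;y_i)\Big)\le\epsilon .
\]
Consequently, every empirical risk minimizer over this ball has expected excess risk at most $\epsilon$.
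\end{corollary}

\subsection{A Nearly Matching Lower Bound for Every Variance}\label{subsec:lower}

One might hope that a large variance washes out the exponential lower bound known for $W_0=0$, since the matrices used there are then out of reach. This is not the case.

\begin{theorem}\label{thm:lower}
Let $\kappa=LB/\epsilon\ge8$ and $\tau,\delta>0$. There exist $n$, $d\le\kappa^2$, an $L$-Lipschitz $f:\R^n\to\R$ and at least $\exp(c\kappa^2)$ unit vectors in $\R^d$ with the following property. If $W_0$ has i.i.d.\ $N(0,\tau^2)$ entries, then with probability at least $1-\delta$, $\F$ shatters these vectors with margin $\epsilon$.
\end{theorem}

The idea is to divide the rows into many blocks, and to let $f$ react only to a block that lies far out in the Gaussian tail. The number of blocks is tuned so that none is that far out at initialization, while many can be moved there by an update of norm $B$.

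\section{The Assumptions are Necessary}\label{sec:necessary}

\subsection{No Finite Sample Complexity with Non-Gaussian Entries}\label{subsec:nongauss}

Gaussian and uniform initializations are often treated as interchangeable. For the class \eqref{eq:class} they are not.

\begin{theorem}\label{thm:nongauss}
Let $\mu$ be a distribution on $\R$ that is not $N(0,\tau^2)$ for any $\tau\ge0$. For any $m$ and $B,L,\delta>0$, there exist $n$, an $L$-Lipschitz $f:\R^n\to\R$ and $m$ unit vectors in $\R^2$ with the following property. If $W_0\in\R^{n\times2}$ has i.i.d.\ entries from $\mu$, then with probability at least $1-\delta$, $\mathcal F^{f,W_0}_{B,n,2}$ shatters these vectors with margin $LB/10$.
\end{theorem}

Together with Theorem~\ref{thm:upper}, this answers our question for every fixed distribution of the entries:

\begin{corollary}
Fix $B,L>0$, and let $W_0$ have i.i.d.\ entries from $\mu$. Then $\E R_m(W_0)\to0$ as $m\to\infty$, uniformly over $n$, $d$, $L$-Lipschitz $f$ and unit-norm inputs, if and only if $\mu=N(0,\tau^2)$ for some $\tau\ge0$.
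\end{corollary}

To prove Theorem~\ref{thm:nongauss}, we place all the inputs on a very short arc. A first group of rows barely distinguishes between them. The update rounds the output of these rows to a lattice coset that encodes the desired labeling. A second, much larger group of rows is left untouched. Since $\mu$ is not a centered Gaussian, the law of their outputs varies along the arc, so $f$ can identify the input by averaging over these rows.

\subsection{Inputs of Varying Norm}

A Gaussian $W_0$ gives the same law to $W_0\bx$ for all $\bx$ of a given norm. It does reveal the norm itself, since $\norm{W_0\bx}\approx\rho\norm{\bx}$ for $\rho:=\tau\sqrt n$. A Lipschitz function can therefore tell apart about $L\rho/\epsilon$ spherical shells. The next theorem shows that this accounts for the whole effect.

\begin{theorem}\label{thm:ball}
Let $\kappa=LB/\epsilon\ge12$ and $\rho>0$, and let $W_0$ have i.i.d.\ $N(0,\rho^2/n)$ entries.
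\begin{enumerate}[leftmargin=*]
\item For all $n,d$, all $L$-Lipschitz $f$ and all inputs in the unit ball, $\E R_m(W_0)\le\epsilon$ if $m\ge(1+L\rho/\epsilon)\exp(c\kappa^2\log^2\kappa)$.
\item For any $\delta>0$ there exist $n,d$, an $L$-Lipschitz $f$ and at least $c'(1+L\rho/\epsilon)\exp(c'\kappa^2)$ points in the unit ball that $\F$ shatters with margin $\epsilon$, with probability at least $1-\delta$.
\end{enumerate}
\end{theorem}

Note that $\rho=O(\E\norm{W_0})$. Thus, in the setting of \citet{magen2023}, with inputs in the unit ball and an initialization of bounded spectral norm, Gaussian initialization still gives a size-independent bound.

\begin{remark}\label{rem:adaptive}
It is also necessary that the inputs do not depend on $W_0$. For any $m$, the proof of Theorem~3 in \citet{magen2023} gives a matrix $W^*\in\R^{2m\times(m+1)}$ with $\norm{W^*}\le1/2$, a $1$-Lipschitz $f^*$, and $m$ unit vectors $\bx_i$ that are shattered with margin $1/8$ when $B=1$. Let $n=d$ be large, let $\tau^2=1/n$, and let $f$ apply $f^*$ to the first $2m$ coordinates. The first $2m$ rows $U$ of $W_0$ satisfy $UU^\top\to I$ in probability. So with high probability $\norm{U^+W^*}\le1$, where $U^+$ is the pseudoinverse. Adding to $U^+W^*$ a suitable map into $\ker U$ gives a linear isometry $A$ with $UA=W^*$. The points $A\bx_i$ are then shattered, by replacing each update $\Delta$ with $\Delta A^\top$.
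\end{remark}

\section{Discussion and Open Problems}\label{sec:discussion}

We showed that distance from an i.i.d.\ initialization controls the sample complexity of general Lipschitz predictors exactly when the initialization is a centered Gaussian, and that its variance then plays no role. Several questions remain. Our upper and lower bounds differ by a factor of $\log^2\kappa$ in the exponent, and we do not know whether it can be removed. Theorem~\ref{thm:upper} holds in expectation over $W_0$, and it would be useful to have a version with logarithmic dependence on the failure probability. The lower bounds use very large widths, and Theorem~\ref{thm:nongauss} keeps $\mu$ fixed as $n$ grows. What is the sample complexity for non-Gaussian entries that are rescaled to keep $\norm{W_0}$ bounded, or for a random orthogonal $W_0$? Finally, Remark~\ref{rem:adaptive} uses rows of norm about $1$. Does a size-independent bound hold for all inputs simultaneously, once the row norm $\tau\sqrt d$ is a small multiple of $\epsilon/L$?

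\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:budget}}

Let $\gamma$ be the standard Gaussian law, let $\mathcal W_2$ be the quadratic Wasserstein distance, and let $\nu_s$ be the law of $e^{-s}W+\sqrt{1-e^{-2s}}\,G$. The curve $(\nu_s)$ is the Wasserstein gradient flow of the relative entropy with respect to $\gamma$, which is geodesically convex. We use the evolution variational inequality for this flow \citep[Section~11.2]{ambrosio2008}, with $\gamma$ as the comparison measure. It holds for every initial law with a finite second moment. It gives that $s\mapsto\mathcal W_2^2(\nu_s,\gamma)$ is continuous on $[0,\infty)$, is locally absolutely continuous on $(0,\infty)$, and satisfies
\[
\frac12\frac{d}{ds}\mathcal W_2^2(\nu_s,\gamma)\le-\KL(\nu_s)\qquad\text{for almost every }s>0.
\]
Hence $\int_0^\infty\KL(\nu_s)\,ds\le\frac12\mathcal W_2^2(\nu_0,\gamma)\le B^2/2$. Substituting $t=1-e^{-2s}$, for which $dt\le2\,ds$, gives $\int_0^1K(t)\,dt\le B^2$. By data processing $K$ is non-increasing, so it is finite on $(0,1]$.

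\subsection{Proof of Theorem~\ref{thm:upper}}

We may assume that $L=1$. The case $\tau=0$ follows by letting $\tau\to0$, since $|R_m(W_0)-R_m(0)|\le\norm{W_0}$. For $\tau>0$, replacing $f$ by $f(\tau\,\cdot)/\tau$, $W_0$ by $W_0/\tau$ and $B$ by $B/\tau$ divides both sides of the claim by $\tau$. So we may assume that $\tau=1$. By uniform approximation, we may also assume that $f$ is continuously differentiable.

Call a random matrix $W$ \emph{admissible} if it can be coupled with a standard Gaussian $W_0$ so that $\E\norm{W-W_0}_F^2\le B^2$. For such a $W$, and an independent standard Gaussian $\bxi\in\R^n$, define
\[
H(\bx):=\E f\big(W\bx+\sqrt{1-\norm{\bx}^2}\,\bxi\big)-\E f(\bxi),\qquad\norm{\bx}\le1 .
\]
Let $\Hc$ be the class of all these functions. If $W=W_0$ then $H=0$, so in general $|H|\le B$. For each sign vector $\sigma$, a measurably chosen maximizer in the definition of $R_m(W_0)$ is admissible. Exchanging the expectations over $\sigma$ and $W_0$, we get
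\begin{equation}\label{eq:reduction}
\E_{W_0}R_m(W_0)\le\E_\sigma\sup_{H\in\Hc}\frac1m\sum_{i=1}^m\sigma_iH(\bx_i).
\end{equation}
In what follows, $W$ is an admissible matrix, $H$ is its function, and $W_t,K(t)$ (for $t>0$) are as in Lemma~\ref{lem:budget}.

For a random $n\times p$ matrix $V$ and a subspace $E\subseteq\R^p$, let $D_V(E):=\KL(VU)$, where the columns of $U$ form an orthonormal basis of $E$. This does not depend on the basis. By data processing it is monotone in $E$, and it lies between $D_V(\{0\})=0$ and $\KL(V)$.

\begin{lemma}\label{lem:mean}
Suppose that $\KL(V)<\infty$. Let $E\subseteq F$ be subspaces, $\bo\in E$ and $\bz\in F\cap E^\perp$. Then
\[
\E\norm{\E[V\bz\mid V\bo]}^2\le2\norm{\bz}^2\big(D_V(F)-D_V(E)\big).
\]
\end{lemma}
\begin{proof}
Assume that $\norm{\bz}=1$. For a standard Gaussian matrix $V$, the vector $V\bz$ is standard Gaussian and independent of $VP_E$. So by the chain rule, $D_V(E+\spn(\bz))-D_V(E)$ is the expected relative entropy of the conditional law of $V\bz$ given $VP_E$. Every random vector $Z$ satisfies $\KL(Z)\ge\frac12\norm{\E Z}^2$, by the Donsker--Varadhan inequality applied to linear functions. Therefore $\E\norm{\E[V\bz\mid VP_E]}^2\le2(D_V(F)-D_V(E))$. Since $V\bo$ is a function of $VP_E$, Jensen's inequality gives the claim.
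\end{proof}

\textbf{Adding noise.} The next three lemmas will let us move the inputs from the sphere into the interior of the ball. For a unit vector $\bx$ and $t\in(0,1)$, let
\[
J_{\bx}(t):=\frac1t\,\E\norm{\E[W\bx\mid W_t\bx]-\sqrt{1-t}\,W_t\bx}^2 .
\]

\begin{lemma}\label{lem:follmer}
For any unit vector $\bx$ and $\eta\in[0,1)$, we have $|H(\bx)-H((1-\eta)\bx)|^2\le2\int_0^\eta J_{\bx}(t)\,dt$.
\end{lemma}
\begin{proof}
Let $Y=W\bx$, and let $(g_u)_{u\in[0,1]}$ be an independent standard Brownian bridge in $\R^n$. Define
\[
X_u=uY+g_u,\qquad v_u=\frac{\E[Y\mid X_u]-X_u}{1-u},\qquad\beta_u=X_u-\int_0^uv_s\,ds\qquad(0\le u<1).
\]
In the filtration of $X$, the process $v$ is a square-integrable martingale and $\beta$ is a standard Brownian motion. (These are the standard properties of F\"ollmer's drift. To verify them, note that in the larger filtration generated by $Y$ and $g$, the drift of $X$ is the martingale $(Y-X_u)/(1-u)=Y-g_u/(1-u)$. Given $X_u$, the earlier path of $X$ is independent of $Y$, so the projection of this drift onto the filtration of $X$ is $v_u$. L\'evy's characterization then applies to $\beta$.)

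The pair $(Y,X_u)$ has the same law as $(W\bx,\sqrt u\,W_{1-u}\bx)$, so $J_{\bx}(t)=t\,\E\norm{v_{1-t}}^2$. Assume that $\eta>0$, let $u_0=1-\eta$, and set $Y'=X_{u_0}+\beta_1-\beta_{u_0}$, where $\beta_1=\lim_{u\to1}\beta_u$. The increment of $\beta$ is independent of $X_{u_0}$, so $Y'$ has the law of $u_0Y+\sqrt{1-u_0^2}\,\bxi$. Thus $H(\bx)-H(u_0\bx)=\E f(Y)-\E f(Y')$. Moreover $Y-Y'=\lim_{u\to1}\int_{u_0}^uv_s\,ds$, and $\E\inner{v_s,v_{s'}}=\E\norm{v_s}^2$ for $s\le s'$. By Fatou's lemma,
\[
|H(\bx)-H(u_0\bx)|^2\le\E\norm{Y-Y'}^2\le2\int_{u_0}^1(1-s)\,\E\norm{v_s}^2ds=2\int_0^\eta J_{\bx}(t)\,dt.\qedhere
\]
\end{proof}

\begin{definition}\label{def:indep}
A sequence of unit vectors $\bx_1,\dots,\bx_k$ is \emph{$t$-independent} if there are vectors $\bth_1,\dots,\bth_k$ such that for all $i\in[k]$,
\[
\inner{\bth_i,\bx_i}=1,\qquad|\inner{\bth_i,\bx_j}|\le\frac1k~\text{ for all }j<i,\qquad\norm{\bth_i}^2\le\frac1{kt}.
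\]
\end{definition}

\begin{lemma}\label{lem:chain}
If $t\in(0,1)$ and $\bx_1,\dots,\bx_k$ is $t$-independent, then $\sum_{i=1}^kJ_{\bx_i}(t)\le40K(t/2)$. In particular (taking $k=1$), $J_{\bx}(t)\le40K(t/2)$ for every unit vector $\bx$.
\end{lemma}
\begin{proof}
Let $a=\sqrt{(1-t)/(1-t/2)}$ and $b=\sqrt{1-a^2}$, and note that $b^2\le t$. Let $V$ be $W_{t/2}$ with $2k$ independent standard Gaussian columns appended, so that $\KL(V)=K(t/2)$. In $\R^d\times\R^k\times\R^k$, consider the vectors
\[
\bo_i=(a\bx_i,\;b\be_i,\;0),\qquad\bz_i=(b\bx_i,\;-a\be_i,\;\be_i).
\]
They satisfy $\bz_i\perp\bo_i$ and $\norm{\bz_i}^2=2$.

We first express $J_{\bx_i}$ through these vectors. With $Y=W\bx_i$, we have $V\bo_i=\sqrt{1-t}\,Y+N$ and $V\bz_i=\sqrt{t/2}\,Y+N'$. Here $(N,N')$ is centered Gaussian and independent of $Y$, with $\E NN^\top=tI$ and $\E N'N^\top=-\sqrt{(1-t)t/2}\,I$. Hence
\[
\E[V\bz_i\mid Y,N]=\sqrt{t/2}\,\Big(Y-\frac{\sqrt{1-t}}{t}N\Big)=\frac{Y-\sqrt{1-t}\,V\bo_i}{\sqrt{2t}} .
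\]
Since $(Y,V\bo_i)$ has the law of $(W\bx_i,W_t\bx_i)$, it follows that
\begin{equation}\label{eq:J}
J_{\bx_i}(t)=2\,\E\norm{\E[V\bz_i\mid V\bo_i]}^2 .
\end{equation}

Let $F_i=\spn\{\bo_j,\bz_j:j\le i\}$, $E_i=F_{i-1}+\spn(\bo_i)$ and $\bp_i=P_{E_i}\bz_i$. To bound $\norm{\bp_i}$, put $\bh_i=\sum_{j<i}\inner{\bth_i,\bx_j}\be_j$ and
\[
\bw_i=(b\bth_i,\;-a\be_i-a\bh_i,\;\be_i-\bh_i).
\]
Then $\inner{\bw_i,\bo_j}=0$ for $j\le i$. Using $a^2+b^2=1$, also $\inner{\bw_i,\bz_j}=0$ for $j<i$. So $\bw_i\perp E_i$. Since $\norm{\bth_i-\bx_i}^2=\norm{\bth_i}^2-1$ and $\norm{\bh_i}^2\le1/k$,
\[
\norm{\bp_i}^2\le\norm{\bz_i-\bw_i}^2=b^2\norm{\bth_i-\bx_i}^2+(a^2+1)\norm{\bh_i}^2\le\frac3k .
\]

Now apply Lemma~\ref{lem:mean} twice. The vector $\bz_i-\bp_i$ lies in $F_i\cap E_i^\perp$, and $F_{i-1}\subseteq E_i$, so
\[
\E\norm{\E[V(\bz_i-\bp_i)\mid V\bo_i]}^2\le4\big(D_V(F_i)-D_V(F_{i-1})\big).
\]
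The vector $\bp_i$ is orthogonal to $\bo_i$, because $\inner{\bp_i,\bo_i}=\inner{\bz_i,\bo_i}=0$. So $\E\norm{\E[V\bp_i\mid V\bo_i]}^2\le6K(t/2)/k$. Plugging both bounds into \eqref{eq:J},
\[
J_{\bx_i}(t)\le16\big(D_V(F_i)-D_V(F_{i-1})\big)+24K(t/2)/k .
\]
The sum over $i$ telescopes and gives the lemma.
\end{proof}

From now on $k\ge2$ and $m_0:=(100k)^{2k}$. Lists of vectors may contain repetitions.

\begin{lemma}\label{lem:extract}
Let $t>0$, and let $S$ be a list of at least $2m_0(10k)^{2k}$ unit vectors, any $m_0$ of which have diameter at least $9\sqrt{kt}$. Then $S$ contains a $t$-independent sequence of length $k$.
\end{lemma}
\begin{proof}
We show that any sublist $S'$ of size at least $2m_0$ contains a vector $\bx^*$ and a sublist $S''$ of size at least $|S'|/(10k)^2$, such that some $\bth$ satisfies
\[
\inner{\bth,\bx^*}=1,\qquad|\inner{\bth,\bx}|\le1/k~\text{ for all }\bx\in S'',\qquad\norm{\bth}\le1/\sqrt{kt}.
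\]
Applying this $k$ times, each time to the previous $S''$, produces $\bx_k,\bx_{k-1},\dots,\bx_1$ in this order.

Pick any $\bu\in S'$. Let $\Delta\le1$ be the largest distance of a vector in $S'$ from $\spn(\bu)$, attained at $\bu'$. Each vector in $S'$ is within $\sqrt2\Delta$ of $\bu$ or of $-\bu$. So at least half of $S'$ has diameter at most $3\Delta$, which implies $\Delta\ge3\sqrt{kt}$. Write $\bu'=\alpha\bu+\Delta\bv$ with $\bv\perp\bu$ a unit vector, and define the linear map $\pi(\bx)=(\inner{\bu,\bx},\inner{\bv,\bx}/\Delta)$. It has norm $1/\Delta$, it maps $S'$ into $[-1,1]^2$, and it satisfies $\pi(\bu)=(1,0)$ and $\pi(\bu')=(\alpha,1)$.

Split $[-1,1]^2$ into $(10k)^2$ squares of side $1/(5k)$, and let $S''$ consist of the vectors mapped to the most popular square. Let $\omega\in\R^2$ be a unit vector orthogonal to some point of this square. Then $|\inner{\omega,\pi(\bx)}|\le\sqrt2/(5k)\le1/(3k)$ on $S''$. On the other hand, either $|\omega_1|\ge1/3$ or $|\alpha\omega_1+\omega_2|\ge1/3$. So some $\bx^*\in\{\bu,\bu'\}$ has $|\inner{\omega,\pi(\bx^*)}|\ge1/3$. The vector $\bth=\pi^\top\omega/\inner{\omega,\pi(\bx^*)}$ has norm at most $3/\Delta\le1/\sqrt{kt}$, and is as required.
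\end{proof}

\textbf{Reducing the dimension.} The next two lemmas concern $H$ in the interior of the ball. For a subspace $E\subseteq\R^d$, write $K_E(t):=D_{W_t}(E)\le K(t)$. For $\norm{\bc}<1$, define
\[
\norm{\bv}_{\bc}^2:=\frac{\norm{\bv}^2}{1-\norm{\bc}^2}+\frac{\inner{\bc,\bv}^2}{(1-\norm{\bc}^2)^2}.
\]
(This is the metric of the Klein model of hyperbolic space, but we only use the formula.)

\begin{lemma}\label{lem:derivative}
Let $E\subseteq F\subseteq\R^d$ be subspaces, let $\bc\in F$ with $s:=1-\norm{\bc}^2>0$, and let $\bv\in F\cap E^\perp$. Then the directional derivative of $H$ satisfies
\[
|\partial_{\bv}H(\bc)|^2\le32\norm{\bv}_{\bc}^2\int_{s/4}^{s/2}\big(K_F(t)-K_E(t)\big)\,dt .
\]
In particular, $|\partial_{\bv}H(\bc)|^2\le32B^2\norm{\bv}_{\bc}^2$ for all $\bv\in\R^d$.
\end{lemma}
\begin{proof}
Fix $t\in[s/4,s/2]$, and let $V$ be $W_t$ with the column $\bxi$ appended. For $\norm{\bx}^2<1-t$, define the unit vector
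\[
\bo(\bx)=\big(\bx,\sqrt{1-t-\norm{\bx}^2}\big)/\sqrt{1-t}.
\]
Then $V\bo(\bx)$ is $W\bx$ plus independent Gaussian noise of variance $1-\norm{\bx}^2$ per coordinate. So $H(\bx)=\E f(V\bo(\bx))-\E f(\bxi)$. By dominated convergence, $H$ is continuously differentiable near $\bc$, and
\[
\partial_{\bv}H(\bc)=\E\inner{\nabla f(V\bo(\bc)),V\bz},\qquad\text{where}\quad\bz=\partial_{\bv}\bo(\bc)=\frac{1}{\sqrt{1-t}}\Big(\bv,\,-\frac{\inner{\bc,\bv}}{\sqrt{s-t}}\Big).
\]
Since $t\le s/2\le1/2$, we have $\norm{\bz}^2\le4s\norm{\bv}_{\bc}^2$. The vector $\bz$ lies in $F'=F\times\R$, and is orthogonal to $E'=(E\times\{0\})+\spn(\bo(\bc))\subseteq F'$. Also, $D_V(F')=K_F(t)$ and $D_V(E')\ge K_E(t)$. Using $\norm{\nabla f}\le1$ and Lemma~\ref{lem:mean},
\[
|\partial_{\bv}H(\bc)|^2\le\E\norm{\E[V\bz\mid V\bo(\bc)]}^2\le8s\norm{\bv}_{\bc}^2\big(K_F(t)-K_E(t)\big).
\]
Averaging over $t\in[s/4,s/2]$ proves the first claim. The second follows from Lemma~\ref{lem:budget}, with $E=\{0\}$ and $F=\R^d$.
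\end{proof}

\begin{lemma}\label{lem:cluster}
Let $\bx_1,\dots,\bx_{m_0}$ be unit vectors of diameter $r$. Let $\eta=r^2/(81k)$ and $\tilde\bx_i=(1-\eta)\bx_i$. Then
\[
\E_\sigma\sup_{H\in\Hc}\frac1{m_0}\sum_{i=1}^{m_0}\sigma_iH(\tilde\bx_i)\le cB\sqrt{\frac{\log k}{k}} .
\]
\end{lemma}
\begin{proof}
If $r=0$, the left-hand side is at most $B/\sqrt{m_0}$. So assume that $r>0$, and let $s_1=1-(1-\eta)^2\ge\eta$.

\emph{Step 1: the cost of a projection.} Let $E$ be a subspace containing $\bx_1$, fix $i$, and let $F=E+\spn(\bx_i)$. We claim that
\begin{equation}\label{eq:projection}
|H(\tilde\bx_i)-H(P_E\tilde\bx_i)|^2\le32\log(81k)\int_0^1\big(K_F(t)-K_E(t)\big)\,dt .
\end{equation}
Write $\bp=P_E\tilde\bx_i$ and $\by=\tilde\bx_i-\bp$, and assume that $\by\ne0$. We have $\norm{\by}\le r$ and $s_0:=1-\norm{\bp}^2=s_1+\norm{\by}^2$. Parameterize the segment from $\bp$ to $\tilde\bx_i$ by
\[
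\bc(\lambda)=\bp+\sqrt{s_0}\,\tanh(\lambda)\,\by/\norm{\by},\qquad0\le\lambda\le\Lambda .
\]
Then $s(\lambda):=1-\norm{\bc(\lambda)}^2=s_0/\cosh^2\lambda$, and $\norm{\bc'(\lambda)}_{\bc(\lambda)}^2=\cosh^{-2}\lambda+\tanh^2\lambda=1$. At the endpoint, $\cosh^2\Lambda=s_0/s_1\le1+81k$, so $\Lambda\le\log(81k)$. By Cauchy--Schwarz and Lemma~\ref{lem:derivative}, the left-hand side of \eqref{eq:projection} is at most
\[
32\Lambda\int_0^\Lambda\int_{s(\lambda)/4}^{s(\lambda)/2}\big(K_F(t)-K_E(t)\big)\,dt\,d\lambda .
\]
For each $t$, the set of $\lambda\ge0$ with $2t\le s(\lambda)\le4t$ has length at most $1$, because $\cosh^2(\lambda+1)>2\cosh^2\lambda$. Exchanging the integrals gives \eqref{eq:projection}.

\emph{Step 2: choosing a subspace.} Let $\alpha=B\sqrt{32\log(81k)/k}$. Given $H$, start from $E=\spn(\bx_1)$. As long as some $i$ has $|H(\tilde\bx_i)-H(P_E\tilde\bx_i)|>\alpha$, add $\bx_i$ to $E$. By \eqref{eq:projection}, each step increases $\int_0^1K_E$ by more than $B^2/k$. By Lemma~\ref{lem:budget}, there are fewer than $k$ steps. So the final $E$ has dimension at most $k$, and it belongs to a family of at most $m_0^k$ subspaces that does not depend on $H$.

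\emph{Step 3: covering.} Fix $E$ in this family, and let $\bp_i=P_E\tilde\bx_i$. These points lie in a ball of radius $r$ in $E$, and the numbers $\norm{\bp_i}^2$ lie in an interval of length $r^2$. Since $\eta/k=(r/9k)^2$, the usual volume bound lets us partition $[m_0]$ into at most $M=81k^2(37k)^k$ cells, depending only on $E$, such that any $i,j$ in the same cell satisfy
\[
\norm{\bp_i-\bp_j}^2\le\eta/k\qquad\text{and}\qquad\big|\norm{\bp_i}^2-\norm{\bp_j}^2\big|\le\eta/k .
\]
For such $i,j$, let $\bv=\bp_j-\bp_i$. Every $\bc$ on the segment between $\bp_i$ and $\bp_j$ has $1-\norm{\bc}^2\ge\eta$ and
\[
|\inner{\bc,\bv}|\le\tfrac12\big|\norm{\bp_i}^2-\norm{\bp_j}^2\big|+\tfrac12\norm{\bv}^2\le\eta/k .
\]
So $\norm{\bv}_{\bc}^2\le2/k$, and Lemma~\ref{lem:derivative} gives $|H(\bp_i)-H(\bp_j)|\le8B/\sqrt k$.

It follows that for each $H$, the vector $(H(\tilde\bx_i))_i$ is within $\alpha+8B/\sqrt k$, in every coordinate, of a vector in $[-B,B]^{m_0}$ that is constant on the cells of one of our partitions. All such vectors lie in the convex hull of at most $m_0^k2^M$ vectors in $\{\pm B\}^{m_0}$. By Massart's finite class lemma, the quantity we are bounding is at most
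\[
\alpha+\frac{8B}{\sqrt k}+B\sqrt{\frac{2(k\log m_0+M)}{m_0}}\le\alpha+\frac{10B}{\sqrt k},
\]
where we used that $M$ and $k\log m_0$ are both at most $m_0/k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Since $R_m(W_0)\le B$, we may assume that $m$ exceeds a large constant. Let $k\ge2$ be the largest integer with $(100k)^{5k}\le m$. Then $k=\Theta(\log m/\log\log m)$ and $2m_0(10k)^{2k}\le m/k$.

Form clusters greedily: as long as at least $m_0$ inputs remain, remove $m_0$ of them with the smallest possible diameter. Fewer than $m_0\le m/k$ inputs are left over, and they contribute at most $B/k$ to \eqref{eq:reduction}. Let $I$ index the clustered inputs. For $i\in I$, let $r_i$ be the diameter of its cluster, $\eta_i=r_i^2/(81k)$ and $\tilde\bx_i=(1-\eta_i)\bx_i$.

Fix $t\in(0,1)$, and let $I_t=\{i\in I:\eta_i\ge t\}=\{i\in I:r_i\ge9\sqrt{kt}\}$. Any $m_0$ inputs from $I_t$ have diameter at least $9\sqrt{kt}$. Indeed, consider the first cluster that contains one of them. Its diameter is at least $9\sqrt{kt}$, and all $m_0$ of them were still available when it was chosen. So we can apply Lemma~\ref{lem:extract} repeatedly, and split $I_t$ into at most $m/k$ sequences that are $t$-independent and at most $m/k$ single inputs. By Lemma~\ref{lem:chain},
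\[
\sum_{i\in I_t}J_{\bx_i}(t)\le\frac{80m}{k}K(t/2).
\]
Combining this with Lemmas~\ref{lem:follmer} and~\ref{lem:budget}, every $H\in\Hc$ satisfies
\[
\frac1m\sum_{i\in I}|H(\bx_i)-H(\tilde\bx_i)|^2\le\frac2m\int_0^1\sum_{i\in I_t}J_{\bx_i}(t)\,dt\le\frac{160}k\int_0^1K(t/2)\,dt\le\frac{320B^2}{k}.
\]
By Cauchy--Schwarz, replacing $\bx_i$ by $\tilde\bx_i$ for $i\in I$ changes the right-hand side of \eqref{eq:reduction} by at most $18B/\sqrt k$. Applying Lemma~\ref{lem:cluster} to each cluster, we conclude that
\[
\E_{W_0}R_m(W_0)\le\frac Bk+\frac{18B}{\sqrt k}+cB\sqrt{\frac{\log k}k}\le c'B\,\frac{\log\log m}{\sqrt{\log m}} .\qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:erm}}

By symmetrization, applied for each fixed $W_0$, the left-hand side is at most twice the expected Rademacher complexity of the loss class. Condition on the sample, which is independent of $W_0$, and split it into groups by label. Let $m_1$ be the sample size that Theorem~\ref{thm:upper} requires for accuracy $\epsilon/4$. The groups of size at least $m_1$ contribute at most $\epsilon/4$ in total. The smaller groups contribute at most $LB|\mathcal Y|m_1/m$, which is at most $\epsilon/4$ when $m\ge4\kappa|\mathcal Y|m_1$. This proves the first claim. The second follows because, given $W_0$, the empirical risk of a population minimizer is an unbiased estimate of its risk.

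\subsection{Proof of Theorem~\ref{thm:lower}}

In this proof and the next two, we use the Gilbert--Varshamov bound: $\{0,1\}^k$ contains at least $e^{k/8}$ vectors at pairwise Hamming distance at least $k/4$. Mapping them to $\{\pm1/\sqrt k\}^k$ gives unit vectors at pairwise distance at least $1$.

Assume that $L=1$. Let $k=\lfloor\kappa^2/64\rfloor$ and $d=k+1$, and take such unit vectors $\by_1,\dots,\by_m\in\R^k$ with $m\ge e^{k/8}$. Let $\beta=2\epsilon\sqrt k\le B/4$. For a large $T$ to be chosen later, set $r=\sqrt{\beta/(T+\beta)}$ and
\[
\bx_i=(\sqrt{1-r^2},\,r\by_i),\qquad\bp_i=(T,\,2\epsilon\by_i),\qquad M=\mathrm{diag}\Big(\frac{T}{\sqrt{1-r^2}},\,\frac{2\epsilon}{r}I_k\Big).
\]
Then $M\bx_i=\bp_i$ and $\norm{M}_F^2=T(T+\beta)+\beta(T+\beta)=(T+\beta)^2$. For $S\subseteq[m]$, define
\[
\phi_S(\bz)=\max\Big\{0,\;2\epsilon-\min_{i\in S}\norm{\bz-\bp_i}\Big\},
\]
with $\phi_\emptyset=0$. This function is $1$-Lipschitz. It equals $2\epsilon$ at $\bp_i$ for $i\in S$, and it vanishes at $\bp_i$ for $i\notin S$. It also vanishes whenever $\norm{\bz}\le T-B/4$, since $2\epsilon\le B/4$.

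Let $n=2^mNd$, and split the coordinates of $\R^n$ into blocks $\bz_{S,j}\in\R^d$, indexed by $S\subseteq[m]$ and $j\in[N]$. Let $f(\bz)=\max_{S,j}\phi_S(\bz_{S,j})$, which is $1$-Lipschitz. The matrix $W_0$ splits accordingly into independent $d\times d$ blocks. Call a block $A$ \emph{good} if $\norm{A-M}_F\le B$, and \emph{bad} if $\norm{A}_F>T-B/4$. Suppose that no block is bad, and that for each $S$ some block $(S,j)$ is good. Replacing that block by $M$ gives a matrix $W$ with $\norm{W-W_0}_F\le B$ and $f(W\bx_i)=\phi_S(\bp_i)$ for all $i$. So the inputs are shattered with margin $\epsilon$.

It remains to choose $T$ and $N$. Let $p$ and $q$ be the probabilities that a block is good and bad, respectively. The good set contains the ball of radius $B/8$ around $(1-\frac{7B}{8(T+\beta)})M$, all of whose elements have Frobenius norm at most $T-B/2$. Therefore, as $T\to\infty$ with $d,B,\tau$ fixed,
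\[
p\ge\Omega\big(e^{-(T-B/2)^2/(2\tau^2)}\big),\qquad q\le O\big(T^{d^2}e^{-(T-B/4)^2/(2\tau^2)}\big).
\]
Hence $q/p\to0$. With $N=\lceil(pq)^{-1/2}\rceil$, we get $Nq\to0$ and $Np\to\infty$. The failure probability is at most $2^m(Nq+e^{-Np})$, which is below $\delta$ for large $T$.

\subsection{Proof of Theorem~\ref{thm:nongauss}}

Assume that $L=1$ and $m\ge2$. Let $k=8m$ and $n=k+N$, with $N$ to be chosen later. Let $U$ be the first $k$ rows of $W_0$, and let $V$ be the remaining $N$ rows.

\emph{Encoding the labeling.} Choose $\bc_S\in\{0,1\}^k$, for $S\subseteq[m]$, at pairwise Hamming distance at least $k/4$, and let
\[
A_S=\frac{B}{\sqrt k}\big(\bc_S+2\mathbb Z^k\big).
\]
Every point of $\R^k$ is within distance $B$ of each $A_S$, and different sets $A_S$ are at distance at least $B/2$ from each other. Fix $r>0$ so small that $(\norm{U}+B)r\le B/10$ with probability at least $1-\delta/2$.

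\emph{Encoding the input.} Let $\bw\in\R^2$ have i.i.d.\ entries from $\mu$. Suppose that the law of $\inner{\bw,\bx}$ were the same for all unit vectors $\bx$. Then the characteristic function of $\mu$ would satisfy $\varphi(s)\varphi(t)=\varphi(\sqrt{s^2+t^2})$ for all $s,t\in\R$. By Maxwell's classical characterization \citep[see][]{feller1971}, this forces $\mu=N(0,\tau^2)$ for some $\tau\ge0$, contrary to our assumption. So there is a bounded $1$-Lipschitz $\psi:\R\to\R$ for which the continuous function $g(\bx)=\E\psi(\inner{\bw,\bx})$ is non-constant on the unit circle. It is then non-constant on some arc of length at most $r$. By the intermediate value theorem, this arc contains points $\bx_1,\dots,\bx_m$ with distinct values $g(\bx_i)$. Let $\zeta>0$ be the smallest gap between these values, and define
\[
C_i=\Big\{\bv\in\R^N:\Big|\frac1N\sum_{j=1}^N\psi(v_j)-g(\bx_i)\Big|\le\frac\zeta3\Big\}.
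\]
The average in this definition is a $(1/\sqrt N)$-Lipschitz function of $\bv$, so different sets $C_i$ are at distance at least $\zeta\sqrt N/3$. Take $N$ so large that this is at least $B$, and that with probability at least $1-\delta/2$ we have $V\bx_i\in C_i$ for all $i$. The latter is possible by the law of large numbers.

\emph{Shattering.} The sets $\{\bu:\mathrm{dist}(\bu,A_S)\le B/10\}\times C_i$, over all pairs $(S,i)$, are at pairwise distance at least $3B/10$. On the set indexed by $(S,i)$, let $f=B/10$ if $i\in S$ and $f=-B/10$ otherwise. This function is $1$-Lipschitz, so by McShane's extension theorem it extends to a $1$-Lipschitz function on $\R^n$. Neither $f$ nor the inputs depend on $W_0$.

Suppose that both events above hold. Given $S$, pick $\ba\in A_S$ with $\norm{\ba-U\bx_1}\le B$, and obtain $W$ from $W_0$ by replacing $U$ with $U'=U+(\ba-U\bx_1)\bx_1^\top$. Then $\norm{W-W_0}_F\le B$, and for all $i$,
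\[
\norm{U'\bx_i-\ba}=\norm{U'(\bx_i-\bx_1)}\le(\norm{U}+B)r\le B/10 .
\]
So $W\bx_i$ lies in the set indexed by $(S,i)$, and $f(W\bx_i)$ has the required value.

\subsection{Proof of Theorem~\ref{thm:ball}}

Assume that $L=1$.

\emph{Upper bound.} Let $q=\lceil3(\rho+B)/\epsilon\rceil$, and rescale each input so that its norm is rounded down to a multiple of $1/q$. Since $\E\norm{W_0\bv}\le\rho\norm{\bv}$ for every fixed $\bv$, this changes $\E R_m(W_0)$ by at most $(\rho+B)/q\le\epsilon/3$. Split the inputs into $q+1$ groups according to their norm. To a group of norm $a\le1$, we can apply Theorem~\ref{thm:upper} with the function $f(a\,\cdot)$. Let $m_1$ be the sample size that it requires for accuracy $\epsilon/3$. The groups of size at least $m_1$ contribute at most $\epsilon/3$ in total, and the others contribute at most $B(q+1)m_1/m$. So $m\ge3\kappa(q+1)m_1$ suffices. Since $q+1\le5\kappa(1+\rho/\epsilon)$, the claim follows.

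\emph{Lower bound.} Let $k=\lfloor\kappa^2/128\rfloor$ and $d=k+2$, and take at least $e^{k/8}$ unit vectors $\by_i\in\R^k$ at pairwise distance at least $1$. For integers $0\le l\le\rho/(16\epsilon)$, let $a_l=1-4\epsilon l/\rho\in[3/4,1]$ and
\[
\bx_{i,l}=\Big(\tfrac12,\;\tfrac12\by_i,\;\sqrt{a_l^2-\tfrac12}\Big),
\]
so that $\norm{\bx_{i,l}}=a_l$. The number $m$ of these points is at least $c'(1+\rho/\epsilon)\exp(c'\kappa^2)$. For each set $S$ of pairs $(i,l)$, define $U_S:\R\times\R^k\times\R\to\R^{2^m}\times\R^k$ by
\[
U_S(s,\by,s')=\Big(\frac{B}{\sqrt2}\,s\,\be_S,\;8\epsilon\by\Big).
\]
Then $\norm{U_S}_F^2=B^2/2+64\epsilon^2k\le B^2$. The points
\[
(U_S\bx_{i,l},\;\rho a_l)=\Big(\frac{B}{2\sqrt2}\be_S,\;4\epsilon\by_i,\;\rho a_l\Big),
\]
over all triples $(S,i,l)$, are at pairwise distance at least $4\epsilon$. So there is a $1$-Lipschitz function $g$ that equals $2\epsilon$ at such a point if $(i,l)\in S$, and $-2\epsilon$ otherwise.

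For $n>2^m+k$, write vectors in $\R^n$ as $(\bu,\bv)$ with $\bu\in\R^{2^m+k}$, and let $f(\bu,\bv)=g(\bu,\norm{\bv})$, which is $1$-Lipschitz. Split the rows of $W_0$ accordingly into $U$ and $V$. As $n\to\infty$, we have $\norm{U}\to0$ and $\norm{V\bx_{i,l}}\to\rho a_l$ in probability. So for large $n$, with probability at least $1-\delta$, $\norm{U}\le\epsilon/2$ and $|\norm{V\bx_{i,l}}-\rho a_l|\le\epsilon/2$ for all $i,l$. On this event, adding $U_S$ to $U$ gives a matrix $W$ for which $f(W\bx_{i,l})$ is within $\epsilon$ of $g(U_S\bx_{i,l},\rho a_l)$ for all $i,l$. Hence the points are shattered with margin $\epsilon$.

\end{document}
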